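# Information-Spectrum Rate Functions and Cumulant Generating Functions: A Complete Characterization on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sequence of real random variables has a lower and an upper information-spectrum (IS) rate function. It also has a superior and an inferior limit of its normalized cumulant generating functions. Han's reduction theorem connects these four functions under two hypotheses, $C$-tightness and $\sigma$-convergence. We drop both hypotheses and determine exactly which quadruples of functions occur. From this we obtain the best possible bounds on the IS rate functions in terms of the cumulant generating functions. For $C$-tight sources we also find the exact condition on the IS rate functions that guarantees the Cramér–Gärtner–Ellis formula for the upper one; convexity is not enough. The characterization extends to $\mathbf R^d$. For $d\ge2$ without $C$-tightness, the cumulant generating functions are then prescribed on an arbitrary countable set and up to lower semicontinuous hull.

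## 1 Introduction

Large deviation probabilities are usually computed by taking the Fenchel–Legendre transform of a limiting cumulant generating function. For a nonstationary or nonergodic source the relevant limits may not exist. One then has two IS rate functions $\underline H\le\overline H$ and two cumulant generating functions $\underline\varphi\le\overline\varphi$. It is natural to ask how $\underline H,\overline H$ are related to the transforms $\underline I=\overline\varphi^{\,*}$ and $\overline I=\underline\varphi^{*}$.

Han [1, Theorem 5.5] proved that, for a $C$-tight and $\sigma$-convergent real source, $\underline I$ and $\overline I$ are the closed convex hulls of $\underline H$ and $\overline H$. So for such a source each IS rate function is of Cramér–Gärtner–Ellis type exactly when it is convex. Both hypotheses are restrictive. The first excludes means of i.i.d. exponential variables. The two together force $\underline\varphi$ to be convex, which fails when two Gaussian sample means with different expectations alternate. Han also left open how far $\underline H$ and $\overline H$ can be computed from $\underline\varphi$ and $\overline\varphi$.

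Several works are close to this question.

- Bryc [2], Chen [3] and Zapata [4] reach nonconvex rate functions by using nonlinear test functions.
- Akian, Gaubert and Kolokoltsov [5] derive Gärtner–Ellis theorems from uniqueness of the solution of a conjugacy equation.
- Comman [6] weakens the differentiability hypothesis when the cumulant generating functions converge on an interval.
- Borovkov [7] gives a necessary condition and a nearby sufficient condition for the local principle $\underline H=\overline H$, using truncated generating functions.
- Ostrovsky and Sirota [8] deduce lower tail estimates from two-sided bounds on a generating function.
- Barral [9] constructs measures with prescribed multifractal spectra and free energy. His construction places exponentially weighted masses on a dense set of exponents, and it is a precedent for ours.

To our knowledge, the full set of relations among the four functions has not been determined before. We determine it here. Sources are arbitrary sequences, as in [1], and we do not claim that the sources we construct are stationary.

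In Section 2 we state the main theorem: four conditions are necessary and sufficient for a quadruple of functions to come from a real source. Two of the conditions have no counterpart in [1].

In Section 3 we give examples. Convexity of $\overline H$ does not imply $\overline H=\overline I$, even for means of independent variables. On the other hand, oscillation of the cumulant generating functions can force $\underline H=\underline I$ throughout an interval on which $\underline I$ is affine.

In Section 4 we extend the characterization to $\mathbf R^d$.

In Section 5 we derive reduction theorems and sharp bounds for real sources. At each point, either the cumulant generating functions force $\overline H=\overline I$, or they allow $\overline H$ to take every value in $[\overline I,+\infty]$.

Finally, Section 6 contains the longer proofs.

## 2 A General Characterization

A *source* is any sequence $\mathbf Z=\{Z_n\}_{n=1}^\infty$ of random variables. The definitions and lemmas of this section are valid in $\mathbf R^d$, with $\theta R$ denoting the inner product. Theorem 2.1 and Corollary 2.1 concern $d=1$.

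Functions may take the values $\pm\infty$. We write $\operatorname{dom}f=\{f<+\infty\}$, $A^\circ$ for the interior of $A$, $\vee$ for maximum, and "lsc" for lower semicontinuous. A function is convex if its epigraph is convex. Put
$$f^*(\theta)=\sup_R(\theta R-f(R)),\qquad \sqcup f=f^{**}.$$
A convex function coincides with its biconjugate on the interior of its domain [10, §§7, 12].

**Definition 2.1** For open $U$ set $f_n(U)=\frac1n\log\frac1{\Pr\{Z_n\in U\}}$, and set $\varphi_n(\theta)=\frac1n\log \mathrm E\,e^{n\theta Z_n}$. Define
$$\underline H(R)=\sup_{U\ni R}\liminf_{n\to\infty}f_n(U),\qquad \overline H(R)=\sup_{U\ni R}\limsup_{n\to\infty}f_n(U),$$
$$\overline\varphi=\limsup_{n\to\infty}\varphi_n,\qquad \underline\varphi=\liminf_{n\to\infty}\varphi_n,\qquad \underline I=\overline\varphi^{\,*},\qquad \overline I=\underline\varphi^{*}.$$
The source is *$C$-tight* if, for every $\theta$,
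$$\lim_{K\to\infty}\limsup_{n\to\infty}\tfrac1n\log \mathrm E[e^{n\theta Z_n};|Z_n|>K]=-\infty .$$
For an infinite set $N$ of positive integers, a subscript $N$ means that the limits are taken along $N$.

Both IS rate functions are lsc, and $\overline\varphi$ is convex by Hölder's inequality. The first lemma is a standard Varadhan-type estimate (cf. [1, Theorem 5.3], [6], [7]).

**Lemma 2.1** *For every source, $\overline H^*\le\underline\varphi$ and $\underline H^*\le\overline\varphi$, and $\underline H^*=\overline\varphi$ on $(\operatorname{dom}\overline\varphi)^\circ$. The same holds along every $N$. A source is $C$-tight if and only if $\overline\varphi<+\infty$ everywhere.*

*Proof:* If $U$ is the open ball of radius $\delta$ about $R$, then $\varphi_n(\theta)\ge\theta R-|\theta|\delta-f_n(U)$. This gives the two inequalities.

Let $\theta\in(\operatorname{dom}\overline\varphi)^\circ$. Choose $\varepsilon>0$ and a real $C$ with $\overline\varphi(\theta\pm\varepsilon e_j)<C$ for all coordinate vectors $e_j$. For $\|z\|_\infty>K$ we have $e^{n\theta z}\le e^{-n\varepsilon K}\sum_{j,\pm}e^{n(\theta\pm\varepsilon e_j)z}$. Hence
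$$\limsup_n\tfrac1n\log \mathrm E[e^{n\theta Z_n};\|Z_n\|_\infty>K]\le C-\varepsilon K.\tag{2.1}$$
Let $b>\underline H^*(\theta)$ be real. Every point lies in an open ball $V$ with $\liminf_n f_n(V)>\sup_{z\in V}\theta z-b$. Finitely many such balls cover the cube $\|z\|_\infty\le K$, so $\overline\varphi(\theta)\le b\vee(C-\varepsilon K)$. Letting $K\to\infty$ and $b\downarrow\underline H^*(\theta)$ proves the equality.

If $\overline\varphi<+\infty$ everywhere, (2.1) gives $C$-tightness. The converse holds because $e^{n\theta z}\le e^{n|\theta|K}$ for $|z|\le K$. □

**Lemma 2.2** *Let $J\ge0$ be lsc, $\eta\in(\operatorname{dom}J^*)^\circ$, and $b$ real. The set $\{R:J(R)\le\eta R-b\}$ is compact, and it is nonempty if and only if $J^*(\eta)\ge b$.*

*Proof:* Upper bounds for $J^*(\eta\pm\varepsilon e_j)$ give $J(R)-\eta R\ge\varepsilon\|R\|_\infty-C$. So the lsc function $J(R)-\eta R$ has compact sublevel sets and attains its infimum. □

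Now let $(h,g,\Lambda,\psi)$ be arbitrary functions, regarded as candidates for $(\underline H,\overline H,\overline\varphi,\underline\varphi)$.

**Definition 2.2** Put
$$D=\operatorname{dom}\Lambda,\qquad D_\theta=\operatorname{conv}(D\cup\{\theta\}),\qquad \Theta=\{\eta\in D^\circ:\psi(\eta)\text{ is real}\}.$$
When $\psi(\eta)$ is real, put
$$\ell_\eta(R)=\eta R-\psi(\eta),\qquad S(\eta)=\{R:h(R)\le\ell_\eta(R)\}.$$
We call $(\eta,\theta)$ an *interior pair* if $\psi(\eta)$ and $\psi(\theta)$ are real and $\eta\in D_\theta^\circ$. A point is *pinned* if each of its neighborhoods contains $S(\eta)$ for some $\eta\in\Theta$. The closed set of pinned points is denoted by $P$.

**Theorem 2.1** (Characterization) *There is a real source with $(\underline H,\overline H,\overline\varphi,\underline\varphi)=(h,g,\Lambda,\psi)$ if and only if the following four conditions hold.*

- **(C1)** *$\Lambda$ is convex, $\psi\le\Lambda$, and $\psi(0)=\Lambda(0)=0$. Every segment joining a point of $\operatorname{epi}\psi$ to a point of $\operatorname{epi}\Lambda$ lies in $\operatorname{epi}\psi$.*
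- **(C2)** *$h$ and $g$ are lsc and $0\le h\le g$. Moreover $g^*\le\psi$ and $h^*\le\Lambda$, and $h^*=\Lambda$ on $D^\circ$.*
- **(C3)** *For every interior pair $(\eta,\theta)$ there is an $R$ with $h(R)\vee\ell_\theta(R)\le\ell_\eta(R)$.*
- **(C4)** *$g=\psi^*$ on $P$.*

*The source can be chosen so that each $Z_n$ takes finitely many values.*

The theorem follows from Theorem 4.1 and Lemma 4.1 below.

**Remark 2.1** Conditions (C1) and (C2) come from Hölder's inequality and Lemma 2.1. Condition (C3) says that $\underline\varphi$ constrains the *lower* IS rate function. Condition (C4) is all that remains in general of Han's identity $\sqcup\overline H=\overline I$. The theorem asserts that there are no other relations.

**Lemma 2.3** *Assume (C1).*

1) *Let $c\ge\psi(\theta)$ be real, and put*
$$M_{\theta,c}(\eta)=\inf\{s:(\eta,s)\in\operatorname{conv}(\operatorname{epi}\Lambda\cup\{(\theta,c)\})\}.$$
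*This is the largest convex minorant of $\Lambda$ whose value at $\theta$ is at most $c$. Its domain is $D_\theta$, it satisfies $M_{\theta,c}\ge\psi$, and $M_{\theta,c}^*(R)=\Lambda^*(R)\vee(\theta R-c)$.*

2) *If $\psi(\theta)=-\infty$, then $\psi=-\infty$ on $D_\theta^\circ$.*

3) *If $D$ is the whole space, then $\Lambda$ and $\psi$ are real-valued and continuous.*

*Proof:* 1) The convex hull in question is the union of the segments from $(\theta,c)$ to $\operatorname{epi}\Lambda$, so it lies in $\operatorname{epi}\psi$. The other statements follow from the definition.

2) If $\eta\in D_\theta^\circ$, then $\eta+s(\eta-\theta)\in D_\theta$ for small $s>0$. Hence $\eta=t\theta+(1-t)\zeta$ with $0<t\le1$ and $\zeta\in D$. Now apply (C1).

3) The convex function $\Lambda$ is finite at $0$, so it is finite and continuous. By (C1), $-\Lambda(-\theta)\le\psi(\theta)\le\Lambda(\theta)$. Also, for $|u|=1$ and $0<t<1$,
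$$\psi(\theta+tu)\le\psi(\theta)+t(\Lambda(\theta+u)-\psi(\theta)).$$
Thus $\psi$ is locally Lipschitz. □

**Corollary 2.1** *A pair $(\Lambda,\psi)$ equals $(\overline\varphi,\underline\varphi)$ for some real source if and only if (C1) holds. In that case $h=\Lambda^*$ and $g=\psi^*$ satisfy (C2)–(C4).*

*Proof:* Conditions (C2) and (C4) are immediate for these $h,g$. For an interior pair, take $M=M_{\theta,\psi(\theta)}$ and $J=h\vee\ell_\theta=M^*$. Then $J^*=M\ge\psi$ on $D_\theta^\circ$, and Lemma 2.2 gives (C3). □

## 3 Examples

*A. Gaussian cumulant generating functions:*

Let $\Lambda(\theta)=\theta^2$, $\psi(\theta)=\theta^2/2$ and $h(R)=\Lambda^*(R)=R^2/4$. Condition (C1) holds because $\psi$ is convex and $\psi\le\Lambda$, and (C3) holds by Corollary 2.1. The set $S(\eta)$ is the interval with endpoints $(2\pm\sqrt2)\eta$, so $P=\{0\}$.

By Theorem 2.1, *every* lsc $g\ge R^2/2$ with $g(0)=0$ occurs as $\overline H$. For instance, some $C$-tight source has
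$$\underline H=\underline I=R^2/4,\qquad \overline I=R^2/2,\qquad \overline H=R^2 .$$
Here both IS rate functions and both cumulant generating functions are smooth and strictly convex, and still $\overline H\ne\overline I$.

*B. Independent summands:*

Let the $X_i$ be independent. For $k\ge0$, let $X_{3^k}$ equal $3^k$ with probability $e^{-3^k}$ and $0$ otherwise. Let all other $X_i$ vanish, and put $Z_n=\frac1n\sum_{i\le n}X_i$. Then
$$\varphi_n(\theta)=\frac{(\theta-1)^+}{n}\sum_{3^k\le n}3^k+O\Big(\frac{\log n}{n}\Big).$$
So the source is $C$-tight, $\underline\varphi(\theta)=\frac12(\theta-1)^+$, and $\overline I(R)=R$ on $[0,\frac12]$.

The sum $nZ_n$ never lies in $[3^k/2,3^k)$. Given $R>0$, take $n=\lfloor 3^{k+1}/(4R)\rfloor$. For large $k$, $Z_n$ then avoids $(3R/4,5R/4)$. Also $\Pr\{Z_n=0\}$ is bounded away from zero. Hence $\overline H(0)=0$ and $\overline H=+\infty$ elsewhere. Again $\overline H$ is closed and convex but differs from $\overline I$.

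*C. Oscillation across a phase transition:*

Let $\Lambda(\theta)=|\theta|$, so that $\underline I=0$ on $[-1,1]$ and $\underline I=+\infty$ elsewhere. Convergence $\varphi_n\to\Lambda$ gives no upper bound for $\underline H$ on $(-1,1)$, as the source $Z_n=\pm1$ with equal probabilities shows. A suitable oscillation does give one.

Let $A\subset\mathbf R$ be closed, nowhere dense, 1-periodic and of positive measure. Put
$$r(t)=1-\exp\Big(-\int_0^t\frac{1_A(s)}{1+s}\,ds\Big),\qquad \psi(\theta)=|\theta|\,r(|\theta|).$$
The function $r$ is continuous and nondecreasing, with $r(0)=0$ and $r(\infty)=1$. Almost everywhere $0\le r+tr'\le1$. So $\psi$ is 1-Lipschitz, and $\psi(t\theta)\le t\psi(\theta)$ for $0\le t\le1$. These two facts imply (C1), so sources with this pair $(\Lambda,\psi)$ exist.

Consider any such source. Let $0<\eta<\theta$ lie in one complementary interval of $A$, on which $r$ has a constant value $\rho$. Condition (C3) gives an $R$ with
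$$0\le\underline H(R)\le\eta(R-\rho),\qquad \theta(R-\rho)\le\eta(R-\rho).$$
Thus $R=\rho$ and $\underline H(\rho)=0$. These values $\rho$ are dense in $[0,1]$, and negative parameters give $\underline H(-\rho)=0$. By lower semicontinuity, $\underline H=\underline I$ everywhere.

## 4 Note on Generalizations

In $\mathbf R^d$, only (C4) has to be reformulated.

**Definition 4.1** Let $\mathcal T$ be a family of pairs $(T,\ell)$, with $T$ nonempty and compact and $\ell$ affine. Put
$$G_{\mathcal T}(x)=\sup_{U\ni x}\ \inf\Big\{\max_T\ell:(T,\ell)\in\mathcal T,\ T\subset U\Big\},$$
where $U$ ranges over open sets and $\inf\emptyset=+\infty$.

Under (C1) and (C2), Lemma 2.2 shows that $S(\eta)$ is nonempty and compact for $\eta\in\Theta$. We write $G$ for the function $G_{\mathcal T}$ of the family $\{(S(\eta),\ell_\eta):\eta\in\Theta\}$, and introduce the condition

- **(C4′)** $g\le G$.

**Theorem 4.1** *The four functions of every source in $\mathbf R^d$ satisfy (C1)–(C3) and (C4′).*

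*Conversely, suppose that $(h,g,\Lambda,\psi)$ satisfies these conditions, and let $Q\subset\mathbf R^d$ be countable. Then there is a source, with each $Z_n$ finitely valued, such that:*

1) *$\underline H=h$ and $\overline H=g$;*

2) *$\overline\varphi=\Lambda$ and $\underline\varphi=\psi$ on $Q$;*

3) *$\overline\varphi$ and $\underline\varphi$ have the same lsc hulls as $\Lambda$ and $\psi$, so that $\underline I=\Lambda^*$ and $\overline I=\psi^*$.*

*If $d=1$ or $D=\mathbf R^d$, the source can be chosen so that 2) holds everywhere.*

The proof is given in Sections 6.1–6.3.

**Lemma 4.1** *Assume (C1)–(C3). Then $G\ge h\vee\psi^*$, and $G=+\infty$ outside $P$. If $d=1$, then $G=\psi^*$ on $P$.*

Since (C2) gives $g\ge\psi^*$, the lemma shows that (C4) and (C4′) are equivalent for $d=1$. Thus Theorem 4.1 implies Theorem 2.1.

*Proof:* Outside $P$ we have $G=+\infty$ by definition. If $\psi$ takes the value $-\infty$, then $\Theta=P=\emptyset$ by Lemma 2.3, and we are done. Assume it does not.

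Let $\eta\in\Theta$ and $S(\eta)\subset U$. Then $\max_{S(\eta)}\ell_\eta\ge\inf_Uh$. By (C3), also $\max_{S(\eta)}\ell_\eta\ge\inf_U\ell_\theta$ whenever $\psi(\theta)$ is real. Shrinking $U$ gives $G\ge h\vee\psi^*$.

Now let $d=1$ and $x\in P$. Choose $\eta_k\in\Theta$ with $S(\eta_k)\subset(x-1/k,x+1/k)$, and let $y_k$ maximize $\ell_{\eta_k}$ on $S(\eta_k)$. Then
$$G(x)\le\liminf_k\ell_{\eta_k}(y_k),\qquad 0\le\ell_{\eta_k}(y_k)\le\psi^*(x)+\eta_k(y_k-x).\tag{4.1}$$
If $\{\eta_k\}$ has a bounded subsequence, it follows that $G(x)\le\psi^*(x)$.

Suppose instead that $\eta_k\to+\infty$ along a subsequence. For $z>x$ we have $\ell_{\eta_k}(z)\ge\eta_k(z-y_k)\to+\infty$ along it, whereas $z\notin S(\eta_k)$ for large $k$. Therefore $h=+\infty$ on $(x,\infty)$. So $y_k\le x$, and (4.1) again gives $G(x)\le\psi^*(x)$. The case $\eta_k\to-\infty$ is symmetric. □

**Remark 4.1** For $d\ge2$, assertion 2) cannot in general hold everywhere. Let $\psi=\Lambda$ be $0$ in the open unit ball, $+\infty$ outside the closed ball, and a non-Borel $\{0,1\}$-valued function on the sphere. Let $h=g=\Lambda^*$. The conditions hold, by the proof of Corollary 2.1 and by Lemma 4.1. But $\overline\varphi$ is always a Borel function.

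## 5 Reduction Theorems and Sharp Bounds

In this section sources are real. Definition 2.2 is applied with $\Lambda=\overline\varphi$ and $\psi=\underline\varphi$. We begin with the elementary hypothesis-free form of Han's inverse formula.

**Theorem 5.1** (Inverse formula) *For every real source,*
$$\underline I(R)=0\vee\sup_{\theta\in D^\circ}\big(\theta R-\underline H^*(\theta)\big),\qquad \overline I=\sup_N\underline I_N,\qquad \overline H=\sup_N\underline H_N .$$

*Proof:* If $D=\{0\}$, then $\underline I=0$. Otherwise, for $\theta\in D$ and $\zeta\in D^\circ$, convexity gives $\limsup_{t\downarrow0}\overline\varphi((1-t)\theta+t\zeta)\le\overline\varphi(\theta)$. So the supremum defining $\underline I$ may be restricted to $D^\circ$, where Lemma 2.1 applies. Also $\underline I\ge-\overline\varphi(0)=0$.

The second formula follows from $\underline\varphi=\inf_N\overline\varphi_N$.

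Clearly $\underline H_N\le\overline H$. If $a<\overline H(x)$, there are an open $U\ni x$ and an infinite $N$ with $f_n(U)>a$ for $n\in N$. Then
$$\underline H_N\ge a\quad\text{on }U,\tag{5.1}$$
which proves the third formula. □

**Remark 5.1** For a $C$-tight source, the theorem gives $\underline I=\sqcup\underline H$ and $\overline I=\sup_N\sqcup\underline H_N$. This contains Han's theorem, as follows.

His $\sigma$-convergence concerns the intervals $U_R=(R-\delta,R+\delta)$, with $\delta$ taken from a fixed sequence tending to zero. For each such $\delta$, each compact $K$ and each $\gamma>0$, it provides one $N$ with
$$\liminf_{n\in N}f_n(U_R)\ge\limsup_nf_n(U_R)-\gamma\qquad(R\in K).$$
Let $\ell\le\overline H$ be affine. Since $\underline H^*$ is finite, $\underline H\ge\ell$ outside some compact $K$. Cover $K$ by open intervals $V$ with $\limsup_nf_n(V)>\sup_V\ell-\gamma$. Take $\delta$ so small that each $U_R$, $R\in K$, lies in one of them. The resulting $N$ satisfies $\underline H_N\ge\ell-2\gamma$. Hence $\overline I\ge\sqcup\overline H$, and the reverse inequality follows from Lemma 2.1.

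**Theorem 5.2** (Reduction theorem for $\underline H$) *For any real source, put $E=\operatorname{dom}\underline H^*$.*

1) *If $\sqcup\underline H$ is not constant, then $\sqcup\underline H=\underline I$ if and only if $\overline\varphi<+\infty$ on $E^\circ$.*

2) *If $\sqcup\underline H\equiv c\in[0,+\infty]$, then $\sqcup\underline H=\underline I$ if and only if either $c=0$, or $c=+\infty$ and $D\neq\{0\}$.*

*In both cases, $\underline H=\underline I$ if and only if $\underline H$ is convex and the stated condition holds.*

*Proof:* By Lemma 2.1, $D\subset E$.

1) Here $\underline H^*$ is proper and $E\ne\{0\}$. If $E^\circ\subset D$, then $D^\circ=E^\circ$, and Theorem 5.1 gives $\underline I=\underline H^{**}$. Conversely, let $\underline I=\sqcup\underline H$. Then $\overline\varphi^{\,**}=\underline H^*$, so $\overline\varphi$ is a proper convex function with closure $\underline H^*$. Hence $E$ lies in the closure of $D$, and $E^\circ\subset D$.

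2) If $c$ is finite, then $E=D=\{0\}$ and $\underline I=0$. If $c=+\infty$, then $\underline H^*\equiv-\infty$, and Theorem 5.1 gives the claim.

The last assertion holds because $\underline H$ is lsc and $\underline I$ is closed and convex. □

For $\overline H$, Examples A and B show that convexity is the wrong criterion once $\sigma$-convergence is dropped. We now identify the right one. Let
$$\operatorname{co}f(R)=\inf\sum_i t_if(R_i),$$
the infimum being over finite convex combinations $R=\sum_i t_iR_i$ with $t_i>0$. For real $a$, let $\underline H^{x,a}$ equal $\underline H$ except at the single point $x$, where it equals $\underline H(x)\vee a$. Define
$$F(R)=\sup\big\{\operatorname{co}\underline H^{x,a}(R):\ x\in\mathbf R,\ a<\overline H(x)\big\}.$$
The function $F$ depends only on the two IS rate functions.

**Theorem 5.3** (Reduction theorem for $\overline H$) *For every $C$-tight real source,*
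$$F\le\overline I\le\sqcup\overline H .$$
*For each $R$, $F(R)$ is the infimum of $\overline I(R)$ over all $C$-tight sources with the same IS rate functions. Consequently, all these sources satisfy $\overline H=\overline I$ if and only if $\overline H=F$.*

*If $\underline H$ is real-valued and continuous, then $F=\sqcup\underline H$. In that case the condition says that $\underline H=\overline H$ and that this function is convex.*

The proof is given in Section 6.4.

We turn to the problem of computing the IS rate functions from the cumulant generating functions. Fix a pair $(\Lambda,\psi)$ satisfying (C1), and let $\mathcal Z$ be the class of real sources with $(\overline\varphi,\underline\varphi)=(\Lambda,\psi)$. Let $S_0,P_0,G_0$ denote $S,P,G$ formed with $h=\underline I$. Let $\mathcal T$ consist of the following pairs $(T,\ell)$:

- for $\eta\in D^\circ$ with $\Lambda(\eta)$ real, $\ell(R)=\eta R-\Lambda(\eta)$ and $T=\{\underline I\le\ell\}$;
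- for each interior pair $(\eta,\theta)$, $\ell=\ell_\eta$ and $T=\{\underline I\vee\ell_\theta\le\ell_\eta\}$.

These sets are nonempty and compact, by Lemma 2.2 and the proof of Corollary 2.1. All these objects are computed from $\Lambda$ and $\psi$ alone.

**Theorem 5.4** (Sharp Gärtner–Ellis bounds)

1) *A function $g$ is the upper IS rate function of a source in $\mathcal Z$ if and only if $g$ is lsc, $g\ge\overline I$, and $g=\overline I$ on $P_0$. In particular, for $x\notin P_0$, the value $\overline H(x)$ can be anything in $[\overline I(x),+\infty]$.*

2) *If $x\in P_0\cap(\operatorname{dom}\underline I)^\circ$, then every source in $\mathcal Z$ has $\underline H(x)=\overline H(x)=\underline I(x)=\overline I(x)$.*

3) *Every source in $\mathcal Z$ satisfies $\underline I\le\underline H\le G_{\mathcal T}$. For each $x$, every value in $[\underline I(x),G_{\mathcal T}(x))$ is taken by $\underline H(x)$ for some source in $\mathcal Z$.*

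*Proof:* 1) By Lemma 2.1, $\underline H\ge\underline I$ and $\overline H\ge\overline I$. So $S(\eta)\subset S_0(\eta)$ and $P_0\subset P$, and (C4) gives necessity. For sufficiency, apply Theorem 2.1 with $h=\underline I$, which satisfies (C3) by Corollary 2.1. For the last statement, take $g=\overline I$ on $P_0$ and $g=\overline I\vee a$ on its open complement.

2) Choose $\eta_k$ as in the proof of Lemma 4.1, with $h=\underline I$. That proof shows that $\{\eta_k\}$ is bounded, since $\underline I$ is finite on both sides of $x$. Let $s_k$ be an endpoint of the interval $S_0(\eta_k)$. As $\underline I$ is continuous near $x$, we have $\ell_{\eta_k}(s_k)=\underline I(s_k)$ for large $k$. Hence
$$\max_{S_0(\eta_k)}\ell_{\eta_k}\le\underline I(s_k)+2|\eta_k|/k\longrightarrow\underline I(x).$$
Thus $\overline I(x)=G_0(x)\le\underline I(x)$. By 1), $\overline H(x)\le\underline I(x)\le\underline H(x)\le\overline H(x)$.

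3) Let $h\ge\underline I$ be lsc, so that $h^*\le\Lambda$. By Lemma 2.2, the equality $h^*=\Lambda$ on $D^\circ$ and condition (C3) are together equivalent to
$$\text{for each }(T,\ell)\in\mathcal T\text{ there is }R\in T\text{ with }h(R)\le\ell(R).\tag{5.2}$$
For $h=\underline H$ this gives $\inf_U\underline H\le\max_T\ell$ whenever $T\subset U$. Hence $\underline H\le G_{\mathcal T}$.

Now let $\underline I(x)\le a<G_{\mathcal T}(x)$. Choose an open $U\ni x$ such that $\max_T\ell\ge a$ for all $(T,\ell)\in\mathcal T$ with $T\subset U$. Put $h=\underline I\vee a1_U$. Then (5.2) holds: use a point of $T\setminus U$ if there is one, and otherwise a maximizer of $\ell$ on $T$. With $g=h\vee\overline I$, conditions (C1)–(C3) hold, and Lemma 4.1 gives (C4′). Theorem 4.1 supplies a source in $\mathcal Z$ with $\underline H(x)=a$. □

**Remark 5.2** The cumulant generating functions therefore force $\overline H=\overline I$ exactly when $\operatorname{dom}\overline I\subset P_0$, and they force $\underline H=\underline I$ exactly when $G_{\mathcal T}=\underline I$. At an interior point of $\operatorname{dom}\underline I$ where $\underline I<\overline I$, they give no upper bound on $\overline H$, however smooth they are.

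## 6 Proofs

Sections 6.1–6.3 are set in $\mathbf R^d$. A ball is *rational* if its center and radius are rational.

### 6.1 Necessity in Theorem 4.1

Let $(h,g,\Lambda,\psi)$ be the four functions of a source.

*Step 1:* Suppose $\psi(\theta)\le a$ and $\Lambda(\eta)\le b$, with $a,b$ real. For each $\varepsilon>0$, infinitely many $n$ satisfy both $\varphi_n(\theta)\le a+\varepsilon$ and $\varphi_n(\eta)\le b+\varepsilon$. Convexity of $\varphi_n$ gives $\psi(t\theta+(1-t)\eta)\le ta+(1-t)b$. This proves the segment property, and the rest of (C1) is clear. Condition (C2) follows from Lemma 2.1.

*Step 2:* Let $N$ be infinite, let $\eta\in(\operatorname{dom}\overline\varphi_N)^\circ$, and let $\psi(\eta)$ be real. By Lemma 2.1, $\eta\in(\operatorname{dom}\underline H_N^*)^\circ$ and $\underline H_N^*(\eta)=\overline\varphi_N(\eta)\ge\psi(\eta)$. By Lemma 2.2 there is an $R$ with
$$h(R)\le\underline H_N(R)\le\ell_\eta(R).\tag{6.1}$$

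*Step 3:* Let $(\eta,\theta)$ be an interior pair. Choose $N$ along which $\varphi_n(\theta)\to\psi(\theta)$. The convex function $\overline\varphi_N$ is at most $\Lambda$ and is finite at $\theta$, so its domain contains $D_\theta$. Also $\underline H_N\ge\ell_\theta$ by Lemma 2.1. Now (6.1) gives (C3).

*Step 4:* Let $a<g(x)$, and choose $U,N$ as in (5.1). Suppose $\eta\in\Theta$ and $S(\eta)\subset U$. The point $R$ of (6.1) lies in $S(\eta)$, hence in $U$, so $\ell_\eta(R)\ge\underline H_N(R)\ge a$. Thus $G(x)\ge a$, which proves (C4′). □

### 6.2 A realization lemma

A *model* is a pair $(J,L)$ such that $J\ge0$ is lsc, $L$ is convex, $L(0)=0$, $J^*\le L$, and $J^*=L$ on $(\operatorname{dom}L)^\circ$.

**Lemma 6.1** *Let $\{(J_k,L_k)\}$ be a nonempty countable family of models, and let $Q$ be countable. There is a source, with each $Z_n$ finitely valued, such that:*

1) *$\underline H$ is the lsc hull of $\inf_kJ_k$, and $\overline H=\sup_kJ_k$;*

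2) *$\underline\varphi=\inf_kL_k$ and $\overline\varphi=\sup_kL_k$ on $Q$;*

3) *on each closed rational ball $K$, $\underline\varphi\ge\inf_k\inf_KL_k$ and $\overline\varphi\ge\sup_k\inf_KL_k$.*

*Proof:* List the models as $(J_m,L_m)$, $m\ge1$, so that each occurs infinitely often. We may assume $0\in Q$. Let $Q_m$ be finite sets that contain $0$ and increase to $Q$. Let $B_1,B_2,\dots$ list the open rational balls. Let $K_1=\{0\},K_2,\dots$ list the one-point subsets of $Q$ together with the closed rational balls.

*Step 1:* An *atom* is a pair $(y,c)\in\mathbf R^d\times\mathbf R$, identified with the affine function $A(\eta)=\eta y-c$. Call it *$m$-admissible* if

- $A\le L_m\vee(-m)$ on $Q_m$, and
- either $c=J_m(y)$ or $|y|\ge m$.

Every atom with $c=J_m(y)$ is $m$-admissible, since then $A\le J_m^*\le L_m$. We claim that for each $\theta$ and each real $r<L_m(\theta)$, some $m$-admissible atom has $A(\theta)>r$.

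If $\theta\in(\operatorname{dom}L_m)^\circ$, this follows from $L_m(\theta)=J_m^*(\theta)$.

Otherwise, take the convex hull of the finitely many half-lines
$$\{(\eta,s):s\ge L_m(\eta)\vee(-m)\},\qquad \eta\in Q_m\cap\operatorname{dom}L_m .$$
It is the epigraph of a proper polyhedral convex function $p\ge L_m$. Since $p$ is closed and $p(\theta)>r$, there is an affine $A_0\le p$ with $A_0(\theta)>r$. As $\theta$ is not interior to the convex set $\operatorname{dom}L_m$, there is a unit vector $u$ with $u(\eta-\theta)\le0$ for all $\eta\in\operatorname{dom}L_m$. For large $s>0$, the function $A(\eta)=A_0(\eta)+s\,u(\eta-\theta)$ has slope of norm at least $m$. It is $m$-admissible and satisfies $A(\theta)>r$. The claim is proved.

*Step 2:* By the claim and the compactness of $K_j$, there is a finite set $\mathcal A_m$ of $m$-admissible atoms whose maximum $F_m$ satisfies
$$F_m\ge\min\Big(\inf_{K_j}L_m,\ m\Big)-\frac1m\quad\text{on }K_j\qquad(j\le m).\tag{6.2}$$
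For each $j\le m$ with $\inf_{B_j}J_m<+\infty$, include also an atom $(y,J_m(y))$ with $y\in B_j$ and $J_m(y)\le\inf_{B_j}J_m+1/m$. Admissibility gives
$$F_m\le L_m\vee(-m)\quad\text{on }Q_m.\tag{6.3}$$
In particular $-1/m\le F_m(0)\le0$.

*Step 3:* Choose a nondecreasing sequence $m(n)$ that takes every positive integer value and grows so slowly that $\log|\mathcal A_{m(n)}|=o(n)$. Let $Z_n$ have the law proportional to
$$\sum_{(y,c)\in\mathcal A_{m(n)}}e^{-nc}\,\delta_y .$$
The normalizing constant is $e^{o(n)}$, and $\varphi_n=F_{m(n)}+o(1)$ uniformly. Since every model recurs, (6.2) and (6.3) give assertions 2) and 3).

Fix $j$. For large $n$, no atom with $|y|\ge m(n)$ lies in $B_j$. Hence
$$f_n(B_j)=\inf_{B_j}J_{m(n)}+o(1),$$
the two sides being infinite together. Therefore
$$\liminf_nf_n(B_j)=\inf_k\inf_{B_j}J_k,\qquad \limsup_nf_n(B_j)=\sup_k\inf_{B_j}J_k .$$
Taking the supremum over $B_j\ni R$ gives 1), because each $J_k$ is lsc. □

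### 6.3 Sufficiency in Theorem 4.1

Enlarge $Q$ so that it is dense and so that, for every closed rational ball $K$, the infima of $\psi$ and of $\Lambda$ over $K\cap Q$ equal those over $K$.

*Step 1: Completing a function to a model.* Let $J\ge0$ be lsc and let $M$ be convex, with
$$\psi\le M\le\Lambda,\qquad J^*\le M,\qquad \psi\le J^*\ \text{ on }(\operatorname{dom}M)^\circ.\tag{6.4}$$
Put $L=J^*$ on $(\operatorname{dom}M)^\circ$ and $L=M$ elsewhere. Then $\psi\le L\le M$ and $J^*\le L$. Also $L(0)=0$ and $\operatorname{dom}L=\operatorname{dom}M$.

To see that $L$ is convex, take distinct $p,q\in\operatorname{dom}M$. If the open segment between them meets $(\operatorname{dom}M)^\circ$, it lies in that interior. The convexity inequality then follows from that of $J^*$ and from $J^*\le L$ at $p$ and $q$. Otherwise $L=M$ on the closed segment. Hence $(J,L)$ is a model.

*Step 2: The family of models.* We use three types.

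(a) The pair $(h,\Lambda)$, which is a model by (C1) and (C2).

(b) For $\theta\in Q$ and rational $c>\psi(\theta)$, put
$$J(R)=h(R)\vee(\theta R-c),\qquad M=M_{\theta,c}.$$
Since $g^*(\theta)\le c$, we have $J\le g$. Since $J^*\le h^*\le\Lambda$ and $J^*(\theta)\le c$, Lemma 2.3 gives $J^*\le M$ and $\psi\le M\le\Lambda$.

Let $\eta\in D_\theta^\circ$ with $\psi(\eta)>-\infty$. By Lemma 2.3, $\psi(\eta)$ and $\psi(\theta)$ are real, so $(\eta,\theta)$ is an interior pair. The point $R$ given by (C3) satisfies $J(R)\le\ell_\eta(R)$, whence $J^*(\eta)\ge\psi(\eta)$. Thus (6.4) holds, and the resulting model has $L(\theta)\le c$.

(c) Let $a>0$ be rational. Call an open rational ball $U$ *$a$-good* if $g>a$ on $U$, and $\max_{S(\eta)}\ell_\eta\ge a$ whenever $\eta\in\Theta$ and $S(\eta)\subset U$. If $a<g(x)$, all sufficiently small rational balls containing $x$ are $a$-good, by (C4′) and the lower semicontinuity of $g$. For an $a$-good $U$ put
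$$J=h\vee a1_U,\qquad M=\Lambda .$$
Then $J\le g$ and $J^*\le\Lambda$. For $\eta\in\Theta$, take $R\in S(\eta)\setminus U$ if possible, and otherwise let $R$ maximize $\ell_\eta$ on $S(\eta)$. In either case $J(R)\le\ell_\eta(R)$, so $J^*(\eta)\ge\psi(\eta)$. On $D^\circ\setminus\Theta$ we have $\psi=-\infty$. Thus (6.4) holds, and we obtain a model.

*Step 3: The source.* This family is countable, and all its members satisfy $h\le J\le g$ and $\psi\le L\le\Lambda$. Type (a) gives $\inf J=h$ and $\sup L=\Lambda$. Type (b) gives $\inf L=\psi$ on $Q$. Type (c) gives $\sup J=g$.

Lemma 6.1 now yields assertions 1) and 2) of Theorem 4.1. By part 3) of that lemma and the choice of $Q$,
$$\inf_K\underline\varphi=\inf_K\psi,\qquad \inf_K\overline\varphi=\inf_K\Lambda$$
for every closed rational ball $K$. So the lsc hulls agree, and hence so do the conjugates.

*Step 4: Equality everywhere.* Suppose $D=\mathbf R^d$. The convex function $\overline\varphi$ is finite on the dense set $Q$, so its domain is $\mathbf R^d$. By Lemma 2.3, the four functions $\Lambda,\psi,\overline\varphi,\underline\varphi$ are continuous. Equality on $Q$ therefore extends to $\mathbf R^d$.

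Suppose $d=1$. By (C1), each of these four functions, divided by $|\theta|$, is a nondecreasing extended-real function of $|\theta|$ on each open half-line. Include in $Q$ from the start the point $0$ and the countably many discontinuities of $\psi(\theta)/|\theta|$ and $\Lambda(\theta)/|\theta|$. Two monotone functions that agree on a dense set also agree at every continuity point of either one. Hence $\underline\varphi=\psi$ and $\overline\varphi=\Lambda$ everywhere. □

### 6.4 Proof of Theorem 5.3

Write $(h,g,\Lambda,\psi)$ for the four functions of the given source. Here $D=\mathbf R$.

*Step 1: The bounds.* Lemma 2.1 gives $\overline I\le\sqcup g$. For the lower bound we use the following fact [11, Corollary 3.47]: if $f$ is proper and lsc and $f(R)/|R|\to\infty$ as $|R|\to\infty$, then $\operatorname{co}f$ is lsc. For such $f$, therefore, $\operatorname{co}f=\sqcup f$.

Let $a<g(x)$, and choose $N$ as in (5.1). Then $\underline H_N\ge h^{x,a}$. Since $\underline H_N^*=\overline\varphi_N$ is real-valued, the fact applies to $\underline H_N$. Hence
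$$\overline I\ge\underline I_N=\sqcup\underline H_N=\operatorname{co}\underline H_N\ge\operatorname{co}h^{x,a},$$
and so $\overline I\ge F$.

*Step 2: Sharpness.* Fix $R$ with $F(R)<+\infty$, and fix a real $b>F(R)$. For every $x$ and every rational $a$ with $0<a<g(x)$, there is a finite convex combination
$$R=\sum_it_iR_i\qquad\text{with}\qquad\sum_it_ih^{x,a}(R_i)<b .$$
Choose an $a$-good rational interval $U\ni x$ that contains no $R_i$ other than $x$. Put $J=h\vee a1_U$. By Section 6.3, $(J,J^*)$ is a model of type (c). Since $J(R_i)=h^{x,a}(R_i)$ for all $i$,
$$J^*(\theta)\ge\sum_it_i\big(\theta R_i-J(R_i)\big)\ge\theta R-b\qquad\text{for all }\theta .$$
Likewise $\Lambda(\theta)=h^*(\theta)\ge\theta R-b$, because $\operatorname{co}h(R)\le F(R)<b$.

Only countably many pairs $(a,U)$ arise. Apply Lemma 6.1 to their models together with $(h,\Lambda)$, taking $Q$ dense. The new source has IS rate functions $h$ and $g$. Its $\overline\varphi$ equals $\Lambda$ on $Q$, so it is $C$-tight. Its $\underline\varphi$ is continuous by Lemma 2.3, and it is at least $\theta R-b$ on $Q$, hence everywhere. Thus the new source has $\overline I(R)\le b$.

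So $F(R)$ is the asserted infimum. Together with $F\le\overline I\le g$, this gives the criterion $g=F$.

*Step 3: Continuous $h$.* If $h$ is real-valued and continuous, then $\operatorname{co}h^{x,a}$ is a finite convex function, hence continuous. It is at most $h$ away from $x$, and so also at $x$. Therefore $\operatorname{co}h^{x,a}=\sqcup h$, and $F=\sqcup h$. Since $\sqcup h\le h\le g$, the equality $g=F$ holds exactly when $h=g$ is convex. □
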